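\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Sat}{\mathrm{Sat}}

\title{Learning to Cooperate with Pathwise Open-Ended Populations\\
Takes $\Theta(1/\epsilon)$ Training Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loftin and Oliehoek showed that no strategy can learn to cooperate with every open-ended
partner in a repeated game, although such partners eventually forgive every mistake.
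Existing positive results bound the time this takes. We show that the bound can be
replaced by a sample of other partners. Suppose the learner is given the complete
strategies of $n$ partners drawn from an unknown population, and then plays with a fresh
draw. If the partners are open-ended, with long-run payoffs measured along paths of play,
then expected long-run adaptive regret $O(1/n)$ is achievable, and this rate is optimal.
The constant is universal: it does not depend on the game, on the population, on how slowly
partners adapt, or on the set of experts, which may be countably infinite. When there are
finitely many experts and each partner cooperates fully with one of them, the worst-case
minimax regret is exactly $1/(n+1)$. With no assumption on the population, pathwise
open-ended regret $O(1/\sqrt n)$ is achievable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent working with an adaptive partner has to decide how long to persist with a behavior
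that is not yet paying off. If it gives up early, it may abandon a convention that its
partner was about to adopt. If it never gives up, it may wait for a response that will not
come. \citet{loftin2022} turned this dilemma into an impossibility theorem. Whatever
strategy \emph{Alice} chooses in a coordination game, her partner \emph{Bob} has a strategy
that gives her constant regret. This remains true when Bob is \emph{open-ended}, so that no
finite history changes the long-run value of any of Alice's expert strategies. They asked
which assumptions make learning possible, and argued that the usual one, a bound on the
time needed to evaluate an expert, excludes natural learning partners.

In practice Alice is seldom designed without any knowledge of whom she will meet. She is
trained with a finite pool of partners and then deployed with a new
one~\citep{strouse2021,sriraman2026}. We ask how large that pool must be when nothing is
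known about the population except that its members are open-ended. It is not clear that
any fixed size is enough. The new partner may respond to an expert that suits none of the
training partners. He may be slower than all of them at infinitely many points in the game,
and he may reward a bad expert for an arbitrarily long time. The population itself may be
chosen with knowledge of Alice's training procedure.

Our main result, Theorem~\ref{thm:main}, is that $n$ training partners bring Alice's
expected long-run regret down to $500/n$. This holds in every game, for every countable set
of experts, and for every population of \emph{pathwise} open-ended partners. For instance,
the sample size that lets Alice compete with two fixed actions also lets her compete with
all computable strategies, provided that the partners are open-ended with respect to them.
Theorem~\ref{thm:lower} shows that the rate $1/n$ is optimal even in a $2\times2$ game.
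Alice is assumed to have complete access to the training partners' strategies. The word
``pathwise'' means that the lower limit of the average payoff is taken before the
expectation. This agrees with the original definition whenever average payoffs converge
almost surely, as they do for the partners in the impossibility theorem. We show that some
such qualification is necessary.

The key idea is that Alice learns only \emph{how long to wait} from the training partners.
A group of $m$ partners supplies one waiting time that is long enough for Bob, except with
probability $1/(m+1)$. Alice cannot afford one such waiting time for each expert. However,
at most one of $m+1$ partners can be strictly the slowest at a majority of any common list
of times, and we show that a satisficing search succeeds against all of the others. This
lets Alice search the whole set of experts at the statistical cost of two waiting times.

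Section~\ref{sec:population} defines the problem and states the upper and lower bounds.
Sections~\ref{sec:horizons} and~\ref{sec:known} solve the case in which Alice knows what
payoff she can hope for, and Sections~\ref{sec:calls} and~\ref{sec:proof} prove the main
theorem. Section~\ref{sec:agnostic} removes the assumption of open-endedness, and
Section~\ref{sec:computability} gives a computable version for long finite games.
Section~\ref{sec:discussion} discusses the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

Alice and Bob have finite action sets $A$ and $B$. In stage $t\ge1$ they simultaneously
choose $a_t$ and $b_t$, both actions are observed, and Alice receives $G(a_t,b_t)\in[0,1]$.
Bob's payoffs play no role. Let $\mathcal H$ be the set of finite histories and $|h|$ the
length of $h$. By \emph{time $t$} we mean the moment just after stage $t$. Strategies are
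maps $\pi:\mathcal H\to\Delta(A)$ and $\phi:\mathcal H\to\Delta(B)$. We describe Alice's
strategies using private randomness and memory, which by Kuhn's theorem adds no generality.

For any $h\in\mathcal H$, we write $\Prb_{\pi,\phi}\{\cdot\mid h\}$ for the law of the
infinite play that starts with $h$ and continues according to $\pi$ and $\phi$. Put
\[
 X_t=\frac1t\sum_{i=1}^tG(a_i,b_i),\qquad L=\liminf_{t\to\infty}X_t .
\]
There are two standard ways to assign a long-run value to a pair of strategies:
\begin{equation}
 U(\pi,\phi\mid h)=\Ex_{\pi,\phi}[L\mid h],\qquad
 V(\pi,\phi\mid h)=\liminf_{t\to\infty}\Ex_{\pi,\phi}[X_t\mid h].
\end{equation}
We omit $h$ when it is empty. \citet{loftin2022} use $V$. We use the \emph{pathwise} value
$U$, which satisfies $U\le V$ by Fatou's lemma.

Alice has a nonempty, finite or countable set $E=\{e_1,e_2,\dots\}$ of \emph{experts}. Each
is an arbitrary strategy, and she may start following it after any history. A partner is
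\emph{convergent} if $X_t$ converges almost surely under $\Prb_{e,\phi}\{\cdot\mid h\}$ for
all $e\in E$ and $h\in\mathcal H$.

We give the set of partner strategies the product topology. For every Borel set of plays,
its probability under $\Prb_{e,\phi}\{\cdot\mid h\}$ is a Borel function of $\phi$. The
quantities that we associate with a partner are obtained from such probabilities by
countable operations, and so are measurable. For a function $f$ on the positive integers,
$f^k$ denotes its $k$-fold iterate.

\section{Related Work}
\label{sec:related}

Most guarantees against a single adaptive partner limit how long the past can matter.
Examples include flexibility~\citep{farias2003}, finite connected
POMDPs~\citep{evendar2005}, slowly growing evaluation horizons~\citep{poland2005} and
bounded memory~\citep{arora2012}. See \citet{liu2026} for recent work on regret against
adaptive opponents. \citet{ryabko2008} allow a known countable class of environments, and
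obtain the optimal limiting average when the loss incurred in recovering from a history is
sublinear in its length. \citet{loftin2022} show that open-endedness cannot replace these
assumptions in the worst case. Their work is our starting point. Our
Lemma~\ref{lem:horizon} applies their limiting arguments to Bob instead of Alice, and our
lower bound uses a combination of their two adversaries.

A second line of work learns from a sample of partners or tasks. \citet{loftin2024} learn
from observed play within a population whose members are Hannan consistent and compatible
with one another. Their sample bound is exponential in the time these members need to
coordinate. \citet{tamar2022} allow unrestricted access to sampled training tasks, as we
do, and compete with the Bayes-optimal policy over a finite horizon. They show that
empirical risk minimization can need exponentially many tasks in the horizon, and obtain
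better bounds with regularization and assumptions on the prior. The sample bound of
\citet{ye2023} grows with the number of tasks needed to cover most of the distribution.
\citet{schnitzer2026} certify the performance of a given policy on new tasks. These works
address finite-time performance, which our theorems do not. For long-run performance, we
know of no earlier sample bound that is uniform over populations, games and sets of
experts.

We use three classical ideas. The first is that a fresh observation exceeds the maximum of
$m$ earlier ones with probability at most $1/(m+1)$. It underlies tolerance
limits~\citep{wilks1941} and conformal prediction~\citep{vovk2005}, and its symmetric form
is the leave-one-out argument of \citet{haussler1994}. The second is
satisficing~\citep{simon1956}, which has often been used to reach cooperation in repeated
games~\citep{karandikar1998,stimpson2003,crandall2014}. The third is backtracking in noisy
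binary search~\citep{feige1994}. In that setting errors are independent. Ours may all be
caused by the same slow partner, so repeating a query need not help.

\section{Regret Against a Population}
\label{sec:population}

We compare Alice with what her experts can secure regardless of how the game has begun.

\begin{definition}
\label{def:regret}
For a partner $\phi$, let $\mu_e(\phi)=\inf_{h\in\mathcal H}U(e,\phi\mid h)$ and
$\mu^*(\phi)=\sup_{e\in E}\mu_e(\phi)$. The \emph{regret} of a strategy $\pi$ is
\[
 \Reg(\pi,\phi)=\mu^*(\phi)-U(\pi,\phi).
\]
\end{definition}

This is the \emph{open-ended regret} of \citet{loftin2022}, with $U$ in place of $V$. We
drop the argument $\phi$ from $\mu_e$ and $\mu^*$ when it is clear.

\subsection{Pathwise Open-Ended Strategies}

\begin{definition}
\label{def:open}
A partner $\phi$ is \emph{pathwise open-ended} with respect to $E$ if
$U(e,\phi\mid h)=\mu_e(\phi)$ for all $e\in E$ and $h\in\mathcal H$.
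\end{definition}

For such a partner $\Reg(\pi,\phi)=\sup_eU(e,\phi)-U(\pi,\phi)$. This is the
\emph{adaptive regret}: Alice is compared with the best expert followed from the first
stage, taking into account how Bob would have reacted to it. The next proposition is proved
in Appendix~\ref{apx:basic}.

\begin{proposition}
\label{prop:basic}
For all $\phi$, $e$ and $h$, we have $L\ge\mu_e$ almost surely under
$\Prb_{e,\phi}\{\cdot\mid h\}$. If $\phi$ is pathwise open-ended, then $L=\mu_e$ almost
surely. Every flexible partner is convergent and pathwise open-ended.
\end{proposition}

Suppose that $\phi$ is convergent, or that $\phi$ and the experts are deterministic. Then
$U(e,\phi\mid h)=V(e,\phi\mid h)$ for every expert, so Definition~\ref{def:open} is the
original definition of open-endedness. Since $U(\pi,\phi)\le V(\pi,\phi)$, our upper bounds
then apply to the original notions of regret as well. This case includes flexible partners.
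With fixed-action experts, it also includes fictitious play in fully cooperative games and
the partners that prove the impossibility theorem.

For the remaining partners the order of limit and expectation matters.
Appendix~\ref{apx:order} shows that, with $V$, even complete knowledge of the population
can be insufficient.

\begin{proposition}
\label{prop:order}
There are a game with two fixed-action experts and a distribution $\rho$ over partners,
each of which has $V(e,\phi\mid h)$ independent of $h$, such that every strategy $\pi$
satisfies
\[
 \Ex_{\phi\sim\rho}\Big[\max_{e}V(e,\phi)-V(\pi,\phi)\Big]\ge\frac1{12}.
\]
\end{proposition}

\subsection{Training Rules}

A \emph{population} is a Borel probability measure $\rho$ on partner strategies. We draw
$\phi_0,\phi_1,\dots,\phi_n$ independently from $\rho$. Bob follows $\phi_0$, and the rest
are the \emph{training partners}. A \emph{training rule} $\Alg$ is a measurable map from
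$(\phi_1,\dots,\phi_n)$ to a strategy for Alice. It may depend on $G$, $E$ and $n$, but not
on $\rho$. Its expected regret is
\[
 \Reg_n(\Alg,\rho)=\Ex\big[\Reg(\Alg(\phi_1,\dots,\phi_n),\phi_0)\big].
\]
When $n=0$, the worst case over $\rho$ is the worst case over individual partners, and the
impossibility theorem applies.

\begin{theorem}
\label{thm:main}
For every game $G$, every finite or countable set of experts $E$, and every $n\ge1$, there
is a training rule $\Alg$ such that
\[
 \Reg_n(\Alg,\rho)\le\frac{500}{n}
\]
for every population $\rho$ of partners that are pathwise open-ended with respect to $E$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $N\ge2$, let $G$ be the $N\times N$ coordination game $G(a,b)=1_{\{a=b\}}$, and let $E$
be the set of fixed-action experts. For every $n\ge0$, every training rule $\Alg$ and every
$\gamma>0$, there is a finitely supported population $\rho$ such that
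\[
 \Reg_n(\Alg,\rho)\ge\frac{(1-1/N)^2}{n+1}-\gamma .
\]
Its members are convergent and pathwise open-ended, and have $\mu^*=1$. The bound also
holds when $V$ replaces $U$.
\end{theorem}

Thus the worst-case number of training partners needed for regret $\epsilon$ is
$\Theta(1/\epsilon)$. We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof} and
Theorem~\ref{thm:lower} in Appendix~\ref{apx:lower}.

\section{Possibility Results}
\label{sec:possibility}

Our rules divide the training partners into disjoint \emph{pools}, whose index sets are
fixed in advance. A pool is \emph{fresh} if none of its members has been consulted yet. All
of our statistical reasoning rests on one observation.

\begin{lemma}
\label{lem:symmetry}
Let $P$ be a pool of size $m\ge0$. Consider a measurable rule, which may depend on partners
outside $P\cup\{0\}$, that treats the indices in $P\cup\{0\}$ symmetrically and marks at
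most one of them. Then $0$ is marked with probability at most $1/(m+1)$.
\end{lemma}

\begin{proof}
The $m+1$ events ``$i$ is marked'' are disjoint. They have equal probabilities because the
partners are exchangeable.
\end{proof}

Our bounds for finite sets of experts will not depend on the size of the set. The countable
case therefore follows from the next lemma.

\begin{lemma}
\label{lem:truncate}
For any $\eta>0$, a pool of size $m$ determines an integer $K$ such that
\[
 \Ex\Big[\mu^*(\phi_0)-\max_{k\le K}\mu_{e_k}(\phi_0)\Big]\le\eta+\frac1{m+1}.
\]
\end{lemma}

\begin{proof}
Let $k(\phi)$ be the least $k$ with $\mu_{e_k}(\phi)\ge\mu^*(\phi)-\eta$. Let $K$ be its
maximum over the pool, or $1$ if the pool is empty. Marking a strict maximizer in
Lemma~\ref{lem:symmetry} gives $\Prb\{k(\phi_0)>K\}\le1/(m+1)$.
\end{proof}

From now on $E$ is finite, of size $K$, unless stated otherwise. We fix a tolerance $\eta$
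whose reciprocal is a positive integer, and a number $\delta\in(0,1/2]$. Let
\[
 \Lambda=\{0,\eta,2\eta,\dots,1\},\qquad \nu=\lceil2K\ln(1/\delta)\rceil .
\]
We call the elements of $\Lambda$ \emph{levels}. The parameters $K$, $\eta$ and $\delta$
affect how long Alice waits, but not the probability in Lemma~\ref{lem:symmetry}.

\subsection{Horizons}
\label{sec:horizons}

Alice summarizes each training partner by one integer function.

\begin{definition}
\label{def:horizon}
A nondecreasing function $f$ with $f(s)>s$ is a \emph{horizon} for $\phi$ if, for all
$s\ge1$, all histories $h$ of length $s$, all $e\in E$ and all $v\in\Lambda$,
\begin{align}
 \Prb_{e,\phi}\{X_t\ge v\text{ for all }t\in[s,f(s)],\text{ but }X_t<v\text{ for some }
 t>f(s)\mid h\}&\le\delta2^{-s},\label{eq:H1}\\
 \Prb_{e,\phi}\{X_t<\mu_e-\eta\text{ for some }t\ge f(s)\mid h\}&\le\delta.\label{eq:H2}
\end{align}
\end{definition}

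The first condition says that a level which holds until time $f(s)$ is unlikely to be lost
afterwards. The second says that by time $f(s)$ Bob has probably forgiven the first $s$
stages.

\begin{lemma}
\label{lem:horizon}
Every partner $\phi$, whether open-ended or not, has a horizon $f_\phi$, and it can be
chosen measurably in $\phi$.
\end{lemma}

\begin{proof}
Fix $h$, $e$ and $v$, and replace $f(|h|)$ by a variable $u>|h|$. The event
in~\eqref{eq:H1} says that the first $t\ge|h|$ with $X_t<v$ is finite and exceeds $u$. It
decreases to the empty set as $u\to\infty$. The event in~\eqref{eq:H2} decreases to a
subset of $\{L\le\mu_e-\eta\}$, which is null by Proposition~\ref{prop:basic}. So both
inequalities hold for all large $u$. Let $f_\phi(s)$ be the least $u>s$ for which they hold
for the finitely many triples $(h,e,v)$ with $1\le|h|\le s$. This function is nondecreasing
in $s$ and measurable in $\phi$.
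\end{proof}

We write $f_i$ for $f_{\phi_i}$. Any other measurable choice of horizons would serve equally
well. For a pool $P$, define
\[
 f_P(t)=\max\big(\{t+1\}\cup\{f_i(t):i\in P\}\big),\qquad
 g_P(t)=\max\big(\{t+1\}\cup\{f_i^3(t):i\in P\}\big).
\]

\subsection{Known Targets}
\label{sec:known}

Suppose first that Alice only wants to reach a given level $v$. Let $g$ be a nondecreasing
function with $g(t)>t$, which we call her \emph{clock}.

\begin{definition}
The procedure $\Sat(g,v)$, started at time $s\ge1$, consists of consecutive \emph{trials},
the first of which begins at time $s$. In a trial that begins at time $r$, Alice draws an
expert uniformly from $E$ and follows it. The trial \emph{ends} at the first time
$t\ge g(r)$ with $X_t<v$, and the next trial then begins at time $t$. A trial that never
ends is \emph{final}.
\end{definition}

The trial \emph{in progress} at time $t$ is the unique one that has begun, but not ended,
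by time $t$. If there is a final trial, then $L\ge v$.

Alice's clock may be much too fast for Bob at most times. Bob may also keep her on a bad
expert while it is slow enough, and disappoint her afterwards. The next lemma shows that a
few times at which the clock exceeds the \emph{third iterate} of his horizon overcome both
problems. Alice does not need to know which times these are.

\begin{lemma}
\label{lem:settle}
Let $\phi$ be any partner with horizon $f$, and let $v\in\Lambda$ satisfy
$v\le\mu^*-\eta$. Put $F=\max(g,f^3)$. Suppose that the deterministic times
$s\le\sigma_1<\dots<\sigma_\nu<\tau$ satisfy
\[
 g(\sigma_k)\ge f^3(\sigma_k)\quad(k\le\nu),\qquad
 \sigma_{k+1}\ge F^3(\sigma_k)\quad(k<\nu),\qquad \tau\ge F^3(\sigma_\nu).
\]
If $\Sat(g,v)$ is started after any history of length $s$, then with probability at least
$1-2\delta$ the trial in progress at time $\tau$ is final.
\end{lemma}

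\begin{proof}
We first exclude two unlikely events. Say that there is a \emph{surprise} at time $t$ if
the trial in progress at $t$ began at a time $r$ with $g(r)\le t$, and ends at a finite time
greater than $f(t)$. Until that trial ends, Alice follows a single expert. Conditioning on
the past at time $t$ and applying~\eqref{eq:H1}, we see that a surprise at $t$ has
probability at most $\delta2^{-t}$. So the probability of any surprise is at most $\delta$.

Call a trial \emph{fair} if its starting time $r$ satisfies $g(r)\ge f(r)$. Fairness is
determined before the expert is drawn. With probability at least $1/K$, that expert has
$\mu_e=\mu^*$. By~\eqref{eq:H2}, a fair trial is therefore final with conditional
probability at least $(1-\delta)/K\ge1/(2K)$. The probability that $\nu$ fair trials end is
at most $(1-1/(2K))^\nu\le\delta$.

Now suppose that there is no surprise and that the trial in progress at $\tau$ is not
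final. It suffices to show that $\nu$ fair trials end. Every trial that begins by time
$\tau$ ends. Since there is no surprise at time $g(r)$,
\begin{equation}
\label{eq:ends}
 \text{a trial that begins at a time }r\le\tau\text{ ends by time }f(g(r)).
\end{equation}

Fix $k$, and let $r\le\sigma_k$ be the starting time of the trial in progress at
$\sigma_k$. If this trial is fair, assign it to $k$. Otherwise
$g(r)<f(r)\le f(\sigma_k)$. By~\eqref{eq:ends}, the trial then ends at a time $r'$ with
$\sigma_k<r'\le f^2(\sigma_k)$, and
\[
 g(r')\ge g(\sigma_k)\ge f^3(\sigma_k)\ge f(r').
\]
The trial that begins at $r'$ is thus fair, and we assign it to $k$.

In either case, the assigned trial begins by time $F(\sigma_k)\le\tau$ and ends after
$\sigma_k$. By~\eqref{eq:ends}, it ends by time $f(g(F(\sigma_k)))\le F^3(\sigma_k)$. The
intervals $(\sigma_k,F^3(\sigma_k)]$ are disjoint, so the $\nu$ assigned trials are
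distinct.
\end{proof}

This already determines the value of a sample when every partner cooperates fully with some
expert, as in the impossibility theorem.

\begin{theorem}
\label{thm:known}
For every game, every finite set of experts, every $n\ge0$ and every $\gamma>0$, there is a
training rule $\Alg$ such that
\[
 \Reg_n(\Alg,\rho)\le\frac1{n+1}+\gamma
\]
for every population whose members have $\mu^*=1$. The minimax regret for such populations,
in the supremum over games and finite sets of experts, is exactly $1/(n+1)$.
\end{theorem}

\begin{proof}
Let $P$ contain all the training partners. After an arbitrary first stage, Alice runs
$\Sat(g_P,1-\eta)$ forever. Say that $i\in P\cup\{0\}$ \emph{leads} at time $t$ if
$f_i^3(t)>f_j^3(t)$ for every other $j\in P\cup\{0\}$. At most one index leads at all but
finitely many times. By Lemma~\ref{lem:symmetry}, index $0$ does so with probability at most
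$1/(n+1)$.

If it does not, then $g_P(t)\ge f_0^3(t)$ for infinitely many $t$, and we can select times
satisfying Lemma~\ref{lem:settle}. With probability at least $1-2\delta$ there is then a
final trial, and $L\ge1-\eta$. Choosing $\eta+2\delta\le\gamma$ gives the upper bound. The
last statement follows by letting $N\to\infty$ in Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Search and Evaluation}
\label{sec:calls}

When $\mu^*$ is unknown, Alice must be able to stop pursuing a level that is out of reach.
We define two procedures of finite duration. Each starts at a time $s$ that depends only on
previously used pools, and each uses two fresh pools $P$ and $Q$ of size $m$.

\paragraph{Search for a level $v$.} Let $g=g_P$. For $j\in Q\cup\{0\}$, define
\[
 F_j=\max(g,f_j^3),\qquad \tau_j=F_j^{6\nu}(s).
\]
Alice sets $\tau=\max(\{s\}\cup\{\tau_j:j\in Q\})$ and runs $\Sat(g,v)$ until time $\tau$.
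She returns the expert $e$ of the trial then in progress. The call is \emph{incorrect} if
$v\le\mu^*-\eta$ and $\mu_e<v$.

\paragraph{Evaluation of an expert $e$.} Alice sets $t_1=f_P(s)$ and $t_2=f_Q(t_1)$, and
follows $e$ until time $t_2$. She returns the largest $\hat\mu\in\Lambda$ such that
$X_t\ge\hat\mu$ throughout $[t_1,t_2]$. The call is \emph{incorrect} unless
$\mu_e-2\eta\le\hat\mu\le\mu_e$.

\medskip
The clock and the finishing time of a call depend only on training partners. They do not
depend on the play or on the arguments $v$ and $e$. So calls can follow one another, with
arguments chosen from the outcomes of earlier calls.

\begin{lemma}
\label{lem:search}
For each search there is an event, determined by $\phi_0,\dots,\phi_n$ and of probability at
least $1-2/(m+1)$, on which $g$, $f_0$, $s$ and $\tau$ admit times
$\sigma_1,\dots,\sigma_\nu$ as in Lemma~\ref{lem:settle}. This holds for every population.
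\end{lemma}

\begin{proof}
We have $F_0=\max_{i\in P\cup\{0\}}f_i^3$. The $2\nu$ times
\[
 u_k=F_0^{3k}(s),\qquad k=0,\dots,2\nu-1,
\]
are therefore symmetric functions of the partners in $P\cup\{0\}$. Mark an index in this set
if it leads, in the sense of the preceding proof, at more than $\nu$ of these times. At most
one index is marked. By Lemma~\ref{lem:symmetry}, except with probability $1/(m+1)$, at
least $\nu$ of the times satisfy $g(u_k)\ge f_0^3(u_k)$. Take the first $\nu$ of them as
$\sigma_1,\dots,\sigma_\nu$. They have the required spacing, and
$F_0^3(\sigma_\nu)\le\tau_0$.

Next apply Lemma~\ref{lem:symmetry} to $Q$, marking a strict maximizer of $\tau_j$. Except
with probability $1/(m+1)$, we have $\tau\ge\tau_0$.
\end{proof}

\begin{lemma}
\label{lem:calls}
If the population is pathwise open-ended, each search or evaluation is incorrect with
probability at most $2/(m+1)+2\delta$.
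\end{lemma}

\begin{proof}
For a search, condition on partners satisfying the event in Lemma~\ref{lem:search}, and on
the past at time $s$. Suppose that $v\le\mu^*-\eta$. The returned expert has the same law as
it would if $\Sat(g,v)$ were continued after time $\tau$. In that continuation, its trial is
final with probability at least $1-2\delta$, by Lemma~\ref{lem:settle}. By
Proposition~\ref{prop:basic}, almost surely no trial of an expert with $\mu_e<v$ is final.
This proves the bound for a search.

For an evaluation, two applications of Lemma~\ref{lem:symmetry} give $t_1\ge f_0(s)$ and
$t_2\ge f_0(t_1)$, except with probability $2/(m+1)$. Condition on such partners and on the
past at time $s$. By~\eqref{eq:H2}, except with probability $\delta$, we have
$X_t\ge\mu_e-\eta$ throughout $[t_1,t_2]$. This gives $\hat\mu\ge\mu_e-2\eta$.

If $\mu_e=1$, then $\hat\mu\le\mu_e$. Otherwise let $v$ be the least level greater than
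$\mu_e$. Since $L=\mu_e$ almost surely, $X_t<v$ infinitely often. If $\hat\mu>\mu_e$, then
also $X_t\ge v$ throughout $[t_1,f_0(t_1)]$. By~\eqref{eq:H1} at time $t_1$, this has
probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Alice locates $\mu^*$ by bisection. Giving every step an equal share of the sample would
lose logarithmic factors, so she gives smaller pools to the finer steps. A mistake at a fine
step could still leave her with a very bad expert. She therefore goes through the steps
again in reverse order, so that the largest pools are consulted both first and last.

We may assume that $n>500$. Set
\[
 J=\lceil\log_2n\rceil,\qquad \eta=2^{-J},\qquad \delta=\frac1{2n},\qquad
 m_j=\Big\lfloor\frac{n\,2^{-j/2}}{16}\Big\rfloor\quad(0\le j\le J).
\]
If $E$ is infinite, Alice first uses a pool of size $m_0$ to replace it with a finite set,
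as in Lemma~\ref{lem:truncate}. This costs at most $17/n$ in expected regret. We condition
on that pool and let $\mu^*$ refer to the finite set. After an arbitrary first stage, Alice
sets $\ell_0=0$ and $c_0=e_1$, and proceeds as follows. Every call with index $j$ uses two
fresh pools of size $m_j$.

\begin{enumerate}
\item For $j=1,\dots,J$, let $v_j=\ell_{j-1}+2^{-j}$. Search for the level $v_j$, and
evaluate the returned expert $e$. If $\hat\mu\ge v_j-2\eta$, set $(\ell_j,c_j)=(v_j,e)$.
Otherwise set $(\ell_j,c_j)=(\ell_{j-1},c_{j-1})$.
\item Set $d_{J+1}=c_J$. For $j=J,\dots,1$, evaluate $d_{j+1}$. If
$\hat\mu\ge\ell_j-4\eta$, set $d_j=d_{j+1}$. Otherwise set $d_j=c_j$.
\item Follow $d_1$ forever.
\end{enumerate}

Each $v_j$ belongs to $\Lambda$. There are three calls with each index. Since
$\sum_{j\ge1}2^{-j/2}=1+\sqrt2$, the number of partners used is at most
\[
 m_0+6\sum_{j=1}^Jm_j\le\frac{1+6(1+\sqrt2)}{16}\,n<n .
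\]

We claim that if all calls with indices at most $j$ are correct, then
\begin{equation}
\label{eq:final}
 \mu^*-\mu_{d_1}\le2^{-j}+5\eta,
\end{equation}
whatever happens in the other calls. This is trivial for $j=0$, so let $j\ge1$. We first
show by induction that
\begin{equation}
\label{eq:invariant}
 \mu_{c_i}\ge\ell_i-2\eta\quad\text{and}\quad\mu^*\le\ell_i+2^{-i}+\eta
 \qquad(0\le i\le j).
\end{equation}
Both hold for $i=0$. If step $i$ accepts its expert, then
$\mu_{c_i}\ge\hat\mu\ge\ell_i-2\eta$, and $\ell_i+2^{-i}=\ell_{i-1}+2^{-(i-1)}$. If it
rejects, the first inequality is inherited. In that case $\mu^*<v_i+\eta$, since otherwise
correct calls would give $\hat\mu\ge\mu_e-2\eta\ge v_i-2\eta$. As $v_i=\ell_i+2^{-i}$, the
second inequality follows.

Next we show that $\mu_{d_i}\ge\ell_j-4\eta$ for $i=j,j-1,\dots,1$. For $i=j$, either the
expert is kept and $\mu_{d_j}\ge\hat\mu\ge\ell_j-4\eta$, or it is replaced by $c_j$
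and~\eqref{eq:invariant} applies. For $i<j$, keeping the expert preserves the inequality. If
it is replaced, then
\[
 \ell_j-6\eta\le\mu_{d_{i+1}}-2\eta\le\hat\mu<\ell_i-4\eta .
\]
Hence $\mu_{d_i}=\mu_{c_i}\ge\ell_i-2\eta>\ell_j-4\eta$. The case $i=1$, together
with~\eqref{eq:invariant}, proves~\eqref{eq:final}.

Let $I$ be the least index of an incorrect call, with $I=J+1$ if there is none. By
Lemma~\ref{lem:calls}, $\Prb\{I=j\}\le6/(m_j+1)+6\delta$ for $j\le J$. After Alice commits,
$L=\mu_{d_1}$ almost surely. Applying~\eqref{eq:final} with $j=I-1$ bounds her expected
regret for the finite set of experts by
\begin{align*}
 \Ex\big[2^{1-I}\big]+5\eta
 &\le\sum_{j=1}^J2^{1-j}\Big(\frac{96\cdot2^{j/2}}{n}+6\delta\Big)+6\eta\\
 &\le\frac{192(1+\sqrt2)+6+6}{n}<\frac{476}{n}.
\end{align*}
Adding the cost $17/n$ of truncating $E$ proves the theorem. \hfill$\square$

\subsection{Open-Ended Regret}
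\label{sec:agnostic}

\citet{loftin2022} also show that open-ended regret cannot be made small against arbitrary
partners. A sample removes this obstacle too. Bisection is no longer safe, because Bob may
offer a high payoff once and withdraw it permanently when Alice tries something else.
Instead, Alice lowers her level gradually and leaves an expert only after it has
disappointed her.

\begin{theorem}
\label{thm:agnostic}
For every game, every finite or countable set of experts, and every $n\ge1$, there is a
training rule $\Alg$ such that $\Reg_n(\Alg,\rho)\le30/\sqrt n$ for every population $\rho$.
\end{theorem}

\begin{proof}
We may assume that $n>900$. Set $D=\lceil2\sqrt n/7\rceil$, $\eta=1/D$ and
$\delta=1/(6D^2)$. Form $6D+1$ pools of size $m=\lfloor n/(6D+1)\rfloor$. Use one of them in
Lemma~\ref{lem:truncate}, and let $\mu^*$ refer to the resulting finite set of experts.

After an arbitrary first stage, Alice takes $e_1$ as her current expert and $v=1$ as her
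level. She then plays $2D$ rounds, each with three fresh pools. In a round that starts at
time $s$, she first performs a \emph{check}, following her current expert until time
$s'=f_P(s)$, where $P$ is the first pool. The check passes if $X_t\ge v$ throughout
$[s,s']$. The other two pools define the clock $g$ and the finishing time $\tau$ of a search
starting at $s'$.
\begin{itemize}
\item If the check passes, she follows her current expert until time $g(\tau)$.
\item If it fails, she lowers $v$ by $\eta$ and searches for the new level. The returned
expert becomes her current expert, and she follows it until time $g(\tau)$.
\end{itemize}
The round ends at $g(\tau)$ in both cases, so the schedule depends only on the training
partners. A check cannot fail at level $0$, so the level drops at most $D$ times. After the
last round, Alice follows her current expert forever.

Say that Alice is \emph{settled} after a round if $X_t\ge v$ at all times from the end of
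that round onward, where $v$ is her level at its end. In this case all later checks pass and
$L\ge v$. Call a round \emph{reliable} if $s'\ge f_0(s)$ and the event in
Lemma~\ref{lem:search} holds. Reliability depends only on $\phi_0,\dots,\phi_n$. The number
$Y$ of unreliable rounds satisfies $\Ex[Y]\le6D/(m+1)$.

Condition on the partners, and consider a reliable round. If the check passes, Alice keeps
her expert at least until $X_t$ next falls below $v$. By~\eqref{eq:H1}, the probability that
the check passes and she is not settled is at most $\delta$. Suppose instead that the check
fails and that the new level is at most $\mu^*-\eta$. Couple her play with an uninterrupted
run of $\Sat(g,v)$. If the trial in progress at $\tau$ is final in that run, then $X_t\ge v$
for all $t\ge g(\tau)$, the two plays coincide, and she is settled. By
Lemma~\ref{lem:settle}, this fails with probability at most $2\delta$.

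Outside an event of probability $6D\delta$, every reliable round therefore either leaves
Alice settled, or lowers her level to a value greater than $\mu^*-\eta$. We claim that then
\[
 L\ge\mu^*-(Y+2)\eta .
\]
This is trivial if $Y\ge D$. Otherwise there are more than $D$ reliable rounds, so she is
settled after some round. Before the first such round, every drop to a level at most
$\mu^*-\eta$ occurs in an unreliable round. Including that round, there are at most $Y+1$
such drops. Her initial level exceeds $\mu^*-\eta$, so her final level exceeds
$\mu^*-(Y+2)\eta$, as claimed.

Including the cost of truncation, and using $1/(m+1)\le7D/n$, we obtain
\[
 \Reg_n(\Alg,\rho)\le3\eta+\frac7{m+1}+6D\delta\le\frac4D+\frac{49D}n
 \le\frac{28}{\sqrt n}+\frac{49}n\le\frac{30}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Computability}
\label{sec:computability}

A horizon depends on a partner's behavior at arbitrarily late times, and we do not claim
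that the rules above are computable. For convergent partners, however, finite computation is
enough when Alice is told the length $T$ of the game. The number of training partners does
not need to grow with $T$.

\begin{theorem}
\label{thm:finite}
Let $G$ be rational, and let $E$ be a finite set of experts with rational action
probabilities that can be computed exactly. There is an algorithm which, given $T$ and
finitely many queries to the action probabilities of $n\ge1$ training partners, computes a
strategy for $T$ stages with the following guarantee. For every population of convergent,
pathwise open-ended partners with rational action probabilities,
\[
 \limsup_{T\to\infty}\ \Ex\Big[\max_{e\in E}\Ex_{e,\phi_0}[X_T]-X_T\Big]\le\frac{500}n .
\]
The outer expectation is over the partners and Alice's play with $\phi_0$.
\end{theorem}

\begin{proof}
In the construction of Lemma~\ref{lem:horizon}, replace condition~\eqref{eq:H2} by
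\[
 \Prb_{e,\phi}\{X_{t'}-X_t>\eta\text{ for some }t,t'\ge u\mid h\}\le\delta .
\]
For a convergent partner, this holds for all large $u$. It implies~\eqref{eq:H2}, because
outside the displayed event $X_t\ge L-\eta\ge\mu_e-\eta$ for all $t\ge u$, almost surely. So
we obtain another measurable choice of horizons $f_\phi$.

For $s<T$, define $f_{\phi,T}(s)$ in the same way, but restrict $t$ and $t'$ to be at most
$T$ in both conditions. The value $u=T$ satisfies them, so $f_{\phi,T}(s)$ can be computed
by enumerating histories of length at most $T$. For $s\ge T$, put $f_{\phi,T}(s)=s+1$. For
fixed $s$ and $u$, the restricted events increase to the unrestricted ones as $T\to\infty$.
An inequality that holds without the restriction thus holds with it. One that fails without
the restriction fails with it for all large $T$. Hence $f_{\phi,T}(s)=f_\phi(s)$ for all
large $T$.

The algorithm runs the rule of Section~\ref{sec:proof} using the functions $f_{\phi_i,T}$.
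For any fixed sample, the rule that uses the functions $f_{\phi_i}$ consults only finitely
many of their values, and commits by a fixed time. The two rules therefore agree for all
large $T$. Under the second rule, $X_T\to\mu_{d_1}$ almost surely. Also
$\max_e\Ex_{e,\phi_0}[X_T]\to\mu^*(\phi_0)$. The result follows from bounded convergence and
the bound in Section~\ref{sec:proof}.
\end{proof}

\section{Sampling as an Assumption}
\label{sec:discussion}

\citet{loftin2022} suggest escaping their theorem by restricting the reasons for which Bob
adapts. Our results give a different route, which leaves his reasons and his speed
unrestricted.

\paragraph{What the sample must provide.} Bob may know Alice's training rule, and the
experts that suit him may be useless with every training partner. The upper bounds use only
that $\phi_0,\dots,\phi_n$ are exchangeable. They consequently have a form that involves no
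population. Take any list of $n+1$ pathwise open-ended partners, and train Alice for each
one on the other $n$, in random order. By the proof of Theorem~\ref{thm:main}, her expected
regrets \emph{summed over the whole list} are at most $500(n+1)/n$.

\paragraph{What remains open.} Our bounds count training partners. They give no bound on the
number of stages Alice needs, and no uniform bound is possible, since every member of a
population may ignore her for an arbitrarily long initial period. The algorithm in
Theorem~\ref{thm:finite} is not efficient. We have not optimized the constant in
Theorem~\ref{thm:main}. We also do not know whether the rate $1/\sqrt n$ in
Theorem~\ref{thm:agnostic} is necessary for arbitrary populations.

\section{Conclusion}

Open-endedness does not suffice for learning to cooperate with a worst-case partner. In its
pathwise form, it does suffice once the learner has the strategies of a sample of partners
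from the same population. The worst-case sample size for long-run regret $\epsilon$ is
$\Theta(1/\epsilon)$, with an upper bound that is independent of the game, the number of
experts, and the partners' memory and speed of adaptation. Even when the experts that suit
the training partners are useless with a new one, the pool tells an agent how long to
persist, and this is enough for it to find a good expert by itself.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{arora2012}
R.~Arora, O.~Dekel, and A.~Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret.
In \emph{ICML}, 2012.

\bibitem[Crandall(2014)]{crandall2014}
J.~W. Crandall.
Towards minimizing disappointment in repeated games.
\emph{Journal of Artificial Intelligence Research}, 49, 2014.

\bibitem[de~Farias and Megiddo(2003)]{farias2003}
D.~P. de~Farias and N.~Megiddo.
How to combine expert (or novice) advice when actions impact the environment.
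In \emph{NIPS}, 2003.

\bibitem[Even-Dar et~al.(2005)]{evendar2005}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
Reinforcement learning in POMDPs without resets.
In \emph{IJCAI}, 2005.

\bibitem[Feige et~al.(1994)]{feige1994}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information.
\emph{SIAM Journal on Computing}, 23(5), 1994.

\bibitem[Haussler et~al.(1994)]{haussler1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2), 1994.

\bibitem[Karandikar et~al.(1998)]{karandikar1998}
R.~Karandikar, D.~Mookherjee, D.~Ray, and F.~Vega-Redondo.
Evolving aspirations and cooperation.
\emph{Journal of Economic Theory}, 80:292--331, 1998.

\bibitem[Liu et~al.(2026)]{liu2026}
M.~Liu, A.~Ozdaglar, T.~Yu, and K.~Zhang.
Regret minimization with adaptive opponents in repeated games.
arXiv:2606.06486, 2026.

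\bibitem[Loftin and Oliehoek(2022)]{loftin2022}
R.~Loftin and F.~A. Oliehoek.
On the impossibility of learning to cooperate with adaptive partner strategies in repeated
games. In \emph{ICML}, 2022. arXiv:2206.10614.

\bibitem[Loftin et~al.(2024)]{loftin2024}
R.~Loftin, S.~Bandyopadhyay, and M.~M. \c{C}elikok.
On the complexity of learning to cooperate with populations of socially rational agents.
arXiv:2407.00419, 2024.

\bibitem[Poland and Hutter(2005)]{poland2005}
J.~Poland and M.~Hutter.
Defensive universal learning with experts.
In \emph{ALT}, 2005.

\bibitem[Ryabko and Hutter(2008)]{ryabko2008}
D.~Ryabko and M.~Hutter.
On the possibility of learning in reactive environments with arbitrary dependence.
\emph{Theoretical Computer Science}, 405(3), 2008. arXiv:0810.5636.

\bibitem[Schnitzer et~al.(2026)]{schnitzer2026}
Y.~Schnitzer, M.~Jackermeier, A.~Abate, and D.~Parker.
Probabilistic performance guarantees for multi-task reinforcement learning.
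arXiv:2602.02098, 2026.

\bibitem[Simon(1956)]{simon1956}
H.~A. Simon.
Rational choice and the structure of the environment.
\emph{Psychological Review}, 63(2), 1956.

\bibitem[Sriraman et~al.(2026)]{sriraman2026}
A.~Sriraman, E.~Vasilaki, and R.~Loftin.
ConventionPlay: capability-limited training for robust ad-hoc collaboration.
arXiv:2610.11842, 2026.

\bibitem[Stimpson and Goodrich(2003)]{stimpson2003}
J.~L. Stimpson and M.~A. Goodrich.
Learning to cooperate in a social dilemma: a satisficing approach to bargaining.
In \emph{ICML}, 2003.

\bibitem[Strouse et~al.(2021)]{strouse2021}
D.~Strouse, K.~R. McKee, M.~Botvinick, E.~Hughes, and R.~Everett.
Collaborating with humans without human data.
In \emph{NeurIPS}, 2021.

\bibitem[Tamar et~al.(2022)]{tamar2022}
A.~Tamar, D.~Soudry, and E.~Zisselman.
Regularization guarantees generalization in Bayesian reinforcement learning through
algorithmic stability. In \emph{AAAI}, 2022. arXiv:2109.11792.

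\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wilks(1941)]{wilks1941}
S.~S. Wilks.
Determination of sample sizes for setting tolerance limits.
\emph{Annals of Mathematical Statistics}, 12(1), 1941.

\bibitem[Ye et~al.(2023)]{ye2023}
H.~Ye, X.~Chen, L.~Wang, and S.~S. Du.
On the power of pre-training for generalization in RL: provable benefits and hardness.
In \emph{ICML}, 2023. arXiv:2210.10464.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:basic}}
\label{apx:basic}

Let $h_t$ be the history at time $t\ge|h|$. Under $\Prb_{e,\phi}\{\cdot\mid h\}$, the
quantity $U(e,\phi\mid h_t)$ is the conditional expectation of $L$ given $h_t$. By
L\'evy's upward theorem, it converges to $L$ almost surely. Every term is at least $\mu_e$,
and every term equals $\mu_e$ if $\phi$ is pathwise open-ended. This proves the first two
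statements.

Let $Z_s$ be the average of the first $s$ payoffs after $h$. Flexibility provides constants
$c$ and $r>1/4$, and for each expert a number $z_e$, such that
$\Ex_{e,\phi}[\,|Z_s-z_e|\mid h]\le cs^{-r}$ for all $h$ and $s$. Fix a rational $\gamma>0$
and put $s_k=\lceil(1+\gamma)^k\rceil$. The bounds are summable along this sequence, so
$Z_{s_k}\to z_e$ almost surely. For $s_k\le s\le s_{k+1}$, we have
$|Z_s-Z_{s_k}|\le(s-s_k)/s\le\gamma+o(1)$. Letting $\gamma\to0$ shows that $Z_s$, and hence
$X_t$, converges almost surely to $z_e$, for every $h$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:order}}
\label{apx:order}

Let $A=\{\text{safe},\text{risky}\}$, $B=\{0,1/3,1\}$ and $G(a,b)=b$. Divide time into
blocks that grow so quickly that block $k$ makes up a fraction $1-o(1)$ of the first $k$
blocks. For $x\in\{0,1\}^{\mathbb N}$, the partner $\phi_x$ plays $0$ in the first stage of
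block $k$. For the rest of the block, he plays $1/3$ if Alice opened it with safe, and $x_k$
if she opened it with risky. The partner $\phi^{\mathrm{coin}}$ behaves in the same way, but
generates each $x_k$ by a fair coin toss when he needs it. Let $\rho$ give probability $1/2$
to $\phi^{\mathrm{coin}}$, and otherwise select $\phi_x$ with independent fair bits $x_k$. We
discard the null set of sequences with finitely many zeros.

From every history, safe has $V$-value $1/3$ against all of these partners. Risky has
$V$-value $1/2$ against $\phi^{\mathrm{coin}}$, and $0$ against each $\phi_x$.

Fix $\pi$, and let $p_k(x)$ be the probability that Alice opens block $k$ with risky against
$\phi_x$. It depends only on $x_1,\dots,x_{k-1}$. Its mean $p_k$ is the corresponding
probability against $\phi^{\mathrm{coin}}$. Against that partner, her expected average at the
end of block $k$ is $1/3+p_k/6+o(1)$. Her regret is therefore at least
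$(1-\liminf_kp_k)/6$.

Against $\phi_x$, her expected average at the end of a block with $x_k=0$ is
$(1-p_k(x))/3+o(1)$. Her regret is thus at least $\frac13\limsup_kp_k(x)(1-x_k)$. By the
reverse Fatou lemma, its mean over $x$ is at least $\frac16\limsup_kp_k$. Averaging the two
cases gives at least $1/12$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

We first combine the switching and predictive partners of \citet{loftin2022}, so that one
family of partners defeats a given finite set of strategies.

\begin{lemma}
\label{lem:tier}
In the $N\times N$ coordination game, let $\Pi$ be a finite set of strategies and let
$\beta>0$. There are convergent, pathwise open-ended partners $\psi_1,\dots,\psi_N$, each
with $\mu^*=1$, such that every $\pi\in\Pi$ satisfies
\[
 \frac1N\sum_{a=1}^N\big(1-V(\pi,\psi_a)\big)\ge(1-1/N)^2-\beta .
\]
\end{lemma}

\begin{proof}
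A \emph{run} is a maximal sequence of consecutive stages in which Alice repeats one action.
Let $\phi^{\mathrm{uni}}$ be the partner who plays uniformly at random. By continuity of
measure, for each $s\ge1$ there is an integer $c(s)\ge1$ such that, for every $\pi\in\Pi$,
\[
 \Prb_{\pi,\phi^{\mathrm{uni}}}\{\text{a finite run of length at least }c(s)
 \text{ starts in stage }s\}\le\beta2^{-s}.
\]
The partner $\psi_a$ plays $a$ whenever Alice's current run uses action $a$, started in some
stage $s$, and has lasted at least $c(s)$ stages. Otherwise he plays uniformly. From any
history, the average payoff of the fixed action $a$ converges to $1$. That of any other fixed
action converges almost surely to $1/N$. So $\psi_a$ has the stated properties.

Fix $\pi\in\Pi$. Let $p_a$ be the probability that Alice eventually plays only $a$ against
$\phi^{\mathrm{uni}}$, so that $\sum_ap_a\le1$. Let $W_a$ be the event that the condition in
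the definition of $\psi_a$ is ever met. The laws of play against $\psi_a$ and
$\phi^{\mathrm{uni}}$ agree on the complement of $W_a$. Hence $W_a$ has the same probability
under both, and this is at most $p_a+\beta$. Against $\phi^{\mathrm{uni}}$ we have
$X_t\to1/N$ almost surely. It follows that
\[
 1-V(\pi,\psi_a)\ge(1-1/N)(1-p_a-\beta).
\]
Averaging over $a$ proves the lemma.
\end{proof}

Fix a training rule, an integer $M>n(n+1)$, and $\beta\in(0,1/4)$. We construct $M$
\emph{tiers}, each with $N$ partners. Given the first $k-1$ tiers, let $\Pi_k$ be the set of
strategies that the rule outputs on $n$-tuples of their members. This set is finite. Let
tier $k$ be the family that Lemma~\ref{lem:tier} provides for $\Pi_k$. A draw from $\rho$
selects a tier uniformly, and then selects one of its $N$ members uniformly.

Bob's tier is a largest one among the $n+1$ draws with probability at least $1/(n+1)$. It
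equals the tier of some training partner with probability at most $n/M$. So it is strictly
the largest with probability at least $1/(n+1)-n/M$.

Condition on the training draws and on Bob's tier $k$, with $k$ strictly the largest. Then
Alice's strategy belongs to $\Pi_k$, and Bob is uniform within tier $k$, so
Lemma~\ref{lem:tier} applies. In all other cases her regret is nonnegative, because
$\mu^*=1$. Since $U\le V$, under either value her expected regret is at least
\[
 \Big(\frac1{n+1}-\frac nM\Big)\Big((1-1/N)^2-\beta\Big).
\]
Taking $M$ large and $\beta$ small proves the theorem. \hfill$\square$

\end{document}
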